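# On the Size of Hypotheses for Learning Width Two Branching Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for every fixed $s\ge 2$, width two branching programs with $s$ sinks over $n$ variables are PAC learnable in polynomial time by width two programs with $O(n^{s-2})$ sinks and $O(n^s)$ nodes. For $s\ge3$, neither exponent can be lowered unless NP = RP, even for monotone targets and error $1/5$. For $s=2$, under the same assumption and using a recent hardness theorem for linear codes, we show that $n^2/\log^8 n$ nodes do not suffice even when the target has at most $n^\eta$ nodes, for any fixed $\eta>0$. All results concern distribution-free learning from random examples.

Thus, unless NP = RP, the proper learning theorem of [BTW96] does not extend from two sinks to three, and the size of its hypothesis is optimal up to a polylogarithmic factor.

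## 1 Introduction

The power of a width two branching program depends on how many sinks it has. Borodin et al. [BDFP86] studied *strict* programs, which have two sinks, and *monotone* programs, which have one rejecting sink and any number of accepting sinks. Strict programs already compute parities and decision lists. With unboundedly many sinks, width two programs efficiently simulate both DNF and CNF formulae.

Following work of Ergün et al. [ERR95] on ordered programs, Bshouty, Tamon and Wilson [BTW96] proved that strict programs are properly PAC learnable under any distribution. Their hypothesis is a decision list with parities at its leaves, and it translates into a program with $O(n^2)$ nodes. Bergadano et al. [BBTV96] then showed that programs with any fixed number of sinks are learnable from equivalence queries, and hence in the PAC model, when the learner need not be proper. This leaves two questions about [BTW96]. Can a learner remain proper, or nearly so, beyond two sinks? And can it return a small program when the target is small?

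The closest lower bounds that we know concern DNF. Pitt and Valiant [PV88] proved that learning $k$-term DNF properly is NP-hard. Alekhnovich et al. [ABFKP08] did the same for learning DNF by DNF of any polynomial size, and Khot and Saket [KS08] for weakly learning two-term DNF with any constant number of terms. These results do not cover width two hypotheses, which can alternate between accepting and rejecting and can compute long parities. To our knowledge, proper learnability was open for every number of sinks greater than two.

We answer both questions, and determine the exponent of the hypothesis size for every fixed number of sinks. Figure 1 summarizes the results. The two columns concern the same target class and the same kind of hypothesis, so learning becomes NP-hard as soon as the permitted size drops from $O(n^s)$ to $n^{s-\eta}$.

| Target | Achievable in polynomial time | Not achievable unless NP = RP |
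|---|---|---|
| 2 sinks, at most $n^\eta$ nodes | $O(n^2)$ nodes [BTW96] | $n^2/\log^8 n$ nodes (Theorem 7) |
| $s\ge3$ sinks | $O(n^{s-2})$ sinks (Theorem 4) | $n^{s-2-\eta}$ sinks (Theorem 9) |
| $s\ge3$ sinks | $O(n^{s})$ nodes (Theorem 4) | $n^{s-\eta}$ nodes (Theorem 9) |

*Figure 1: The size of a width two hypothesis, for fixed $s$ and $\eta>0$.*

It also follows that neither the class of all width two programs nor the class of monotone ones is properly learnable unless NP = RP. Our main result, Theorem 9, starts from the hardness of Label Cover [DS14]. Only Theorem 7 uses the recent preprint of Hair and Sahai [HS26].

The lower bounds exploit the parities at the leaves. We divide the examples into cells. On each cell the label is a parity, and the correct parities are words of an error-correcting code. If the underlying instance is satisfiable, a few parities serve all cells. Otherwise each parity serves very few cells. A width two program changes its parity one variable at a time, so it must then pay the distance of the code again and again.

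Section 2 fixes notation and Section 3 describes width two programs as lists. Section 4 gives the learning algorithm. Section 5 proves the size bound behind both hardness results, which appear in Sections 6 and 7.

## 2 Preliminaries

Arithmetic on bits is over $\mathbb F_2$, logarithms are to base two, and $[M]=\{1,\dots,M\}$. Constants in asymptotic notation may depend on $s$ and $\eta$.

A *width two program* has a sequence of levels, each containing at most two nodes, sinks included. The first level contains only the source. A sink is labelled 0 or 1. Every other node reads a variable and, according to its value, moves to a node of the next level. The *size* is the number of nodes. We write $\mathcal W_2^s$ for the programs with at most $s$ sinks and $\mathcal{SW}_2$ for the strict ones.

A *learner* receives independent labelled examples from an arbitrary distribution. With probability $1-\delta$ it must return a hypothesis of error at most $\epsilon$, in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the size of the target. It is *proper* if its hypotheses belong to the target class. It has no membership queries. Our lower bounds use only $\epsilon=1/5$ and $\delta=1/10$.

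Let $\oplus$ be the class of affine functions, and $\oplus_2$ the affine functions of at most two variables, constants included. A list $((t_1,p_1),\dots,(t_r,p_r))$ with $t_r=1$ has value $p_i(x)$ for the first $i$ with $t_i(x)=1$. It belongs to $(\oplus_2,\oplus)$-$\mathcal{DL}$ if every $t_i\in\oplus_2$ and every $p_i\in\oplus$.

**Fact 2.1** [BTW96] *We have $\mathcal{SW}_2=(\oplus_2,\oplus)$-$\mathcal{DL}$, and every such list can be efficiently shortened to $O(n)$ items. If a sample is consistent with such a list, then one can be found in polynomial time.*

## 3 Two Descriptions of Width Two Programs

A *$k$-chain* is a list $((f_1,c_1),\dots,(f_k,c_k),(1,c_{k+1}))$ with *tests* $f_i\in\mathcal{SW}_2$ and outputs $c_i\in\{0,1\}$. The first lemma adds node counts to the decompositions of [BDFP86, BTW96].

**Lemma 1** *Let $k\ge1$. Every program in $\mathcal W_2^{k+1}$ computes a $k$-chain. Every $k$-chain over $n$ variables can be converted in polynomial time into a program of size $O(kn^2)$ whose sinks are labelled $c_1,\dots,c_{k+1}$.*

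**Proof** Delete unreachable nodes and cut the program into *segments* at the levels containing a sink. Each such level, except the last, has exactly one other node, which is the source of the next segment. The test of a segment says whether the computation from its source ends at its sink. One sink of the last level supplies the default output. If it is the only node there, the last segment needs no test. This gives at most $k$ tests, and we pad with tests equal to 0.

For the converse, name the nodes of each level 0 and 1, and call the current name the *state* $\sigma$. Suppose node 0 moves to node $\alpha$ and node 1 to node $\alpha'$, where $\alpha,\alpha'$ are literals or constants. The next state is
$$\alpha+\sigma(\alpha+\alpha').\tag{1}$$
Taking $\alpha'=\alpha+1$ adds $\alpha$ to the state. So adding a function in $\oplus$ takes $O(n)$ levels, and multiplying by a function in $\oplus_2$ takes two. The function "if $t$ then $p$ else $g$" equals $p+(1+t)(g+p)$. Hence, by Fact 2.1, each $f_i$ takes $O(n^2)$ levels. Make its final node 1 a sink labelled $c_i$, and use its final node 0 as the next source or as the last sink. ■

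The second description keeps track of how quickly the parities can change. A *rule* is an item $(Q\wedge p,c)$, where $Q$ is a conjunction of functions in $\oplus_2$, $p\in\oplus$ and $c\in\{0,1\}$.

**Lemma 2** *A width two program of size $\nu$ is equivalent to a list of at most $\nu$ rules, the last having $Q=p=1$. The coefficient vectors of the functions $p$ lie on a collection of walks in the cube $\mathbb F_2^n$ that start at $0$ and have total length at most $\nu$.*

**Proof** Consider a segment with transitions $(\alpha_i,\alpha_i')$, $1\le i\le r$, and name its sink 1. Put $\alpha_i'=\alpha_i$ when the transition starts from a single node, as it does for $i=1$. By (1), transition $i$ resets the state to $\alpha_i$ if $\alpha_i$ and $\alpha_i'$ have the same value, and otherwise adds $\alpha_i$. Considering the last reset, the test of the segment is $\bigvee_i (Q_i\wedge p_i)$, where
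$$Q_i=(1+\alpha_i+\alpha'_i)\wedge\bigwedge_{l>i}(\alpha_l+\alpha'_l),\qquad p_i=\alpha_i+\dots+\alpha_r .$$
Replace the test by these $r$ rules. Consecutive members of $0,p_r,p_{r-1},\dots,p_1$ differ in the coefficient of at most one variable. The total number of transitions is less than $\nu$. ■

## 4 PAC Learning $\mathcal W_2^s$

The algorithm removes examples greedily, as in [R87, BTW96], and recurses in the manner of [EH89]. Polynomial learnability itself is due to [BBTV96]. What we need is the size of the hypothesis.

**Lemma 3** *For each fixed $k\ge1$ there is a polynomial time procedure $\mathrm{Fit}_k$ that, given a sample, either fails or returns a consistent chain with $O(n^{k-1})$ tests. It does not fail if the sample is consistent with a $k$-chain.*

**Proof** Fact 2.1 gives $\mathrm{Fit}_1$. For $k\ge2$, try the following for both values of $c\in\{0,1\}$.

Let $T$ be the set of remaining examples, initially the whole sample. For $t\in\oplus_2$, let $T_t$ be the examples of $T$ with $t=1$. Let $H_t$ be the affine hull, possibly empty, of the points of $T_t$ labelled $1+c$. Search for a $t$ such that $T_t\neq\emptyset$ and $\mathrm{Fit}_{k-1}$ succeeds on $T_t\cap H_t$. If there is none, abandon this value of $c$. Otherwise remove $T_t$, and repeat until $T$ is empty.

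Each round lowers the dimension of the affine hull of $T$, so there are $r\le n+1$ rounds. Let round $i$ produce $t_i$, the hull $H_i$ and the chain $g_i$. Write $H_i$ as the common zero set of affine functions $p_{i1},\dots,p_{in}$. The output chain begins with the $n$ tests
$$((t_1,p_{1j}),\dots,(t_r,p_{rj}),(1,0)),\qquad j\in[n],$$
each with output $c$. Then, for $i=1,\dots,r$, it lists all items of $g_i$, including the default, with each condition conjoined with $t_i$. These conditions remain in $\mathcal{SW}_2$, since we may put $(1+t_i,0)$ at the front of their lists. The final default is arbitrary.

Take an example removed in round $i$. It has $t_1=\dots=t_{i-1}=0$ and $t_i=1$. If it lies outside $H_i$, its label is $c$ and one of the first $n$ tests holds. If it lies in $H_i$, none of those tests holds and it is classified by $g_i$. So the chain is consistent. Its number of tests satisfies $R_1=1$ and $R_k\le n+(n+1)(R_{k-1}+1)$, which gives $R_k=O(n^{k-1})$. The procedure makes $O(n^3)$ calls to $\mathrm{Fit}_{k-1}$, so its running time is polynomial.

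Finally, suppose a $k$-chain with first item $(f_1,c)$ is consistent with the sample. In any round, let $(t,p)$ be the first item in the list for $f_1$ with $T_t\ne\emptyset$. Then $f_1=p$ on $T_t$. So $p$ vanishes on the points of $T_t$ labelled $1+c$, and hence on $H_t$. The remaining $(k-1)$-chain is therefore consistent with $T_t\cap H_t$, and the search succeeds by induction. ■

**Theorem 4** *For each fixed $s\ge2$, the class $\mathcal W_2^s$ is PAC learnable in polynomial time by width two programs with $O(n^{s-2})$ sinks and $O(n^s)$ nodes.*

**Proof** Run $\mathrm{Fit}_{s-1}$ and apply Lemma 1. There are $2^{O(n^2)}$ functions in $\mathcal{SW}_2$, and so $2^{O(n^s)}$ possible hypotheses. By Occam's razor [BEHW87], $O((n^s+\log(1/\delta))/\epsilon)$ examples suffice. ■

## 5 Distributions That Require Large Programs

Split the $n$ variables into *selectors* $u\in\{0,1\}^{n-m}$ and *data* $x\in\mathbb F_2^m$. A *cell system* consists of

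1. a linear code $C\subseteq\mathbb F_2^m$,
2. a nonempty set $U$ of selector assignments, called *cells*, and
3. for each $u\in U$, a nonempty affine subspace $B_u\subseteq C$ with $0\notin B_u$.

To draw an example, choose $u\in U$ uniformly, and then choose $(x,b)$ uniformly from the linear space
$$W_u=\{(x,b): z\cdot x=b\text{ for all }z\in B_u\}.$$
The example is $(u,x)$ and its label is $b$. The *spread* of the system is $\beta=\max_z\Pr_u[z\in B_u]$.

Sampling from a linear space, so that incorrect parities are uncorrelated with the label, is also used in [KST24]. The third step below is a one-variable form of Razborov's encoding argument for the switching lemma [R95].

**Lemma 5** *Suppose every nonzero word of $C$ has weight at least $\Delta$, where $\Delta\ge\dim(C)\log^4n$. Then every width two program of size $\nu\le n^{O(1)}$ has error at least*
$$\frac14-\frac{\beta\nu\log^3n}{\Delta}-o(1).$$

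**Proof** Put $w=2\lceil\log^2n\rceil$ and $\theta=1/\log^3n$. Since $\dim C\ge1$, we have $w<\Delta$ for large $n$. By linear duality:

$(*)$ The linear forms vanishing on $W_u$ are the forms $z\cdot x+b$ with $z\in B_u$, and the forms $(z+z')\cdot x$ with $z,z'\in B_u$.

In particular, the coefficients of $x$ in any such form are a word of $C$. Write the program as a list of rules by Lemma 2.

*Step 1: removing wide rules.* Suppose the conjunction $Q$ of a rule contains more than $w$ data variables. Choose $w/2$ of its conjuncts in turn, each containing a data variable absent from the earlier ones. Every nonempty sum of them contains between 1 and $w$ data variables, so by $(*)$ it is nonconstant on each $W_u$. The chosen conjuncts are thus independent uniform bits, and $Q$ holds with probability at most $2^{-w/2}$. Deleting all such rules changes the error by at most $\nu2^{-w/2}=o(1)$. Call the remaining list $h$.

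*Step 2: counting useful codewords.* Independently of the example, choose $S\subseteq[m]$ by including each coordinate independently with probability $\theta$. Call $S$ *good* if every nonzero codeword has at least $\theta\Delta/2$ ones in $S$. By the Chernoff bound, $S$ fails to be good with probability at most $2^{\dim C}e^{-\theta\Delta/8}=o(1)$.

Fix a good $S$. Let $Z_S$ be the set of nonzero codewords that agree on $S$ with the coefficient vector of some $p$ in $h$. Project the walks of Lemma 2 onto $S$. They start at the zero codeword, and passing between two distinct projected codewords takes at least $\theta\Delta/2$ steps. Hence $|Z_S|\le2\nu/(\theta\Delta)$, and
$$\Pr_u[B_u\cap Z_S\ne\emptyset]\le\frac{2\beta\nu}{\theta\Delta}.\tag{2}$$

*Step 3: fixing the first conjunction.* Fix $u$. For $\rho\in\{0,1,*\}^m$, let $F(\rho)$ be the set of $(x,b)\in W_u$ such that $x$ agrees with the unstarred entries of $\rho$. If $F(\rho)\ne\emptyset$, its *leading rule* is the first rule of $h$ whose condition holds somewhere on $F(\rho)$. Call $\rho$ *bad* if it has a leading rule whose conjunction $Q$ contains a starred variable.

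Let $\mu$ be the product measure that gives $*$ probability $\theta$ and each bit probability $(1-\theta)/2$. Given a bad $\rho$, choose a point of $F(\rho)$ satisfying the condition of its leading rule. Obtain $\rho'$ by setting one starred variable of $Q$ to its value at that point. Then $F(\rho')\subseteq F(\rho)$ still contains the point, so the leading rule is unchanged. Thus $\rho'$ determines $Q$, and it arises from at most $w$ bad restrictions. Since $\mu(\rho)=\frac{2\theta}{1-\theta}\mu(\rho')$,
$$\mu(\text{bad})\le\frac{2\theta w}{1-\theta}=o(1).$$

Now obtain $\rho$ from our random example by starring the coordinates of $x$ in $S$. If $S$ is good, no nonzero codeword is supported outside $S$. By $(*)$, the bits of $x$ outside $S$ are then uniform. So each restriction with a good star set occurs with exactly its probability under $\mu$. The probability that $S$ is good and $\rho$ is bad is therefore $o(1)$.

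*Step 4: the error.* Condition on $u$ and $\rho$ such that $S$ is good, $B_u\cap Z_S=\emptyset$, and $\rho$ is not bad. The pair $(x,b)$ is uniform on the affine space $F=F(\rho)$. Let $(Q\wedge p,c)$ be the leading rule. The conjunction $Q$ is constant on $F$, and so is true there. Thus $h=c$ on $F'=F\cap\{p=1\}$. This set is nonempty, so it is at least half of $F$.

Suppose $b$ were constant on $F'$. Then $b$ or $b+p$ would be constant on $F$. A linear form that is constant on $F$ is the sum of a form vanishing on $W_u$ and a form in the data variables outside $S$. By $(*)$, some $z\in B_u$ would either vanish on $S$ or agree on $S$ with the coefficients of $p$. The first contradicts the goodness of $S$, and the second puts $z$ in $Z_S$.

Hence $b$ is balanced on $F'$, and the conditional error is at least $1/4$. By (2) and Steps 2 and 3, our conditions hold with probability at least $1-2\beta\nu/(\theta\Delta)-o(1)$. The lemma follows. ■

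We record the usual passage from a reduction to the hardness of learning. In our systems a random cell $u$ and equations for $B_u$ can be generated in polynomial time, so examples can be drawn by Gaussian elimination.

**Lemma 6** *Suppose a randomized polynomial time reduction from an NP-hard promise problem either rejects or produces a cell system that can be sampled efficiently, and that the following hold.*

1. *On a yes instance, with probability at least $1/2-o(1)$, it produces a system labelled by a polynomial size program in a class $\mathcal C$.*
2. *On a no instance, with probability $1-o(1)$, it rejects or produces a system on which every program within a given bound on nodes, or on sinks, has error at least $1/4-o(1)$.*

*If $\mathcal C$ is learnable with error $1/5$ by width two programs within that bound, then NP = RP.*

**Proof** Run the learner up to its time bound. Accept if it returns a width two program within the bound whose error on $n$ fresh examples is below $0.22$. Large yes instances are accepted with probability at least $0.4$, and no instances with probability $o(1)$. So NP $\subseteq$ BPP, which implies NP = RP [K82]. ■

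In both applications a cell is a tuple $(a_1,a_2,\dots)$ of indices. It is encoded by selectors $u_{i,a}$, with $u_{i,a}=1$ exactly when $a_i=a$.

## 6 Hardness for Two Sinks

A single parity needs only $O(n)$ nodes, so the hardness of finding a sparse parity gives at most a linear bound. To reach $n^2$ we force the hypothesis to use nearly $n$ parities that are far apart.

**Fact 6.1** [HS26, Theorem 1.6] *Fix $0<\gamma<1$. Given a binary linear code of length $N$ and a positive integer $R$, it is NP-hard to distinguish minimum distance at most $R$ from minimum distance greater than $N^{1-\gamma}R$.*

**Theorem 7** *Fix $\eta>0$. Unless NP = RP, strict width two programs of size at most $n^\eta$ are not learnable in polynomial time, with error $1/5$, by width two programs of size at most $n^2/\log^8n$. The hypothesis may have any number of sinks.*

**Proof** Assume $\eta<1$ and apply Fact 6.1 with $\gamma=\eta/9$. Instances with the zero code or with $R>N^\gamma$ are trivial. So we may assume that a yes instance has a nonzero word of weight at most $N^\gamma$, and that in a no instance all nonzero words have weight above $N^{1-\gamma}$.

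*Lengthening the code.* Let $L=\lceil N^{1+\gamma}\rceil$. Form a code $C_1$ by appending $L-N$ independent random parity bits, each involving each original coordinate independently with probability $N^{\gamma-1}$. On a word of weight $\omega$, a new bit is 1 with probability
$$\tfrac12\left(1-(1-2N^{\gamma-1})^\omega\right)\le\omega N^{\gamma-1}.$$
In a yes instance, Markov's inequality shows that with probability $1-o(1)$ the code $C_1$ has a nonzero word $z^*$ of weight at most $N^{4\gamma}$. In a no instance, the left side exceeds $0.4$ for every nonzero word. By Hoeffding's inequality, $C_1$ then has distance at least $L/4$, except with probability $2^Ne^{-\Omega(L)}=o(1)$.

*The system.* Choose a uniformly random linear functional $\varphi$ on $C_1$, and reject if it is zero. Let $\ell=3\lceil\log(L+1)\rceil$. For $a\in[L]$, let $\langle a\rangle\in\mathbb F_2^\ell\setminus\{0\}$ be its binary expansion.

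The cells are the tuples $(a_1,\dots,a_\ell)\in[L]^\ell$. The code $C$ is the direct sum of $\ell(\ell+1)$ copies of $C_1$. We write the blocks of a codeword as $z_i$ and $y_{ij}$ for $i,j\in[\ell]$, and put $\varphi_0=1$ and $\varphi_i=\varphi(z_i)$. The space $B_u$ is defined by the affine equations
$$(z_i)_{a_i}=0,\qquad \varphi(y_{ij})=(\varphi_{i-1}+\varphi_i)\langle a_i\rangle_j\qquad(i,j\in[\ell]).\tag{3}$$
These equations exclude $0$, because $\langle a_1\rangle\ne0$. They have a solution with every $z_i=0$, because $\varphi\neq0$. The number of variables is $n=\Theta(L\log^2L)$.

*Yes instances.* With probability $1/2$ we have $\varphi(z^*)=1$. Suppose so. For $i\in[\ell]$ and $a$ in the support of $z^*$, define $z^{i,a}\in C$ by
$$z_1=\dots=z_{i-1}=z^*,\qquad y_{ij}=\langle a\rangle_j\,z^*\quad(j\in[\ell]),$$
with all other blocks zero. Let $z^\infty$ have every $z_i=z^*$ and every $y_{ij}=0$.

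If $i$ is the first index with $a_i$ in the support of $z^*$, then $z^{i,a_i}$ satisfies (3). If there is no such index, then $z^\infty$ does. So the label is computed by the list of items $(u_{i,a},\,z^{i,a}\cdot x)$, in increasing order of $i$, followed by $(1,z^\infty\cdot x)$. This list involves $O(N^{4\gamma}\ell^2)$ variables. By Lemma 1 it has a strict program of size $O(N^{8\gamma}\ell^4)$, which is at most $n^\eta$ for large $N$.

*No instances.* Fix a word of $C$. If every $\varphi_i=1$, then every $z_i$ is nonzero, and (3) holds for at most a fraction $(3/4)^\ell\le1/L$ of the cells. Otherwise, for the first $i$ with $\varphi_i=0$, equation (3) determines $a_i$. Thus $\beta\le1/L$.

Since $\dim C\le\ell(\ell+1)N$, Lemma 5 applies with $\Delta=L/4$. A program of size $\nu\le n^2/\log^8n$ has error at least
$$\tfrac14-O(\nu\log^7n/n^2)-o(1)=\tfrac14-o(1).$$
Lemma 6 completes the proof. ■

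## 7 Hardness for Three or More Sinks

With $k+1$ sinks, the target can be a disjunction of $k$ strict programs. Each cell will impose $k-1$ constraints, and each constraint will disable at most one of the programs. We construct the constraints from Label Cover.

A Label Cover instance is a bipartite graph on a vertex set $V$, with an alphabet $\Sigma$ and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,v')$. A labelling satisfies $e$ if $\pi_e$ maps the label of $v'$ to the label of $v$. Edges may carry positive weights. The *value* is the largest fraction of the total weight that a labelling can satisfy.

**Fact 7.1** [DS14, Corollary 1.4] *For every constant $c>0$, it is NP-hard to distinguish value 1 from value at most $1/\log^cN$, for instances of size $N$ with $|\Sigma|\le N$.*

In the next proof, the linear system follows [ABSS97]. The probability estimate adapts Lovett's bound on the analytic rank of a tensor with a large diagonal subtensor [L19, Claims 3.2 and 3.3].

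**Lemma 8** *Fix integers $k\ge2$ and $K\ge1$. From an instance of Fact 7.1 with $c=5$, one can construct in randomized polynomial time an integer $d\ge N$ and $M=d^K$ affine subspaces $A_1,\dots,A_M$ of $\mathbb F_2^d$, possibly empty and none containing $0$, such that:*

1. *for a yes instance, there are points $Z_1,\dots,Z_k$ such that each $A_a$ omits at most one of them;*
2. *for a no instance, with probability $1-o(1)$, every point lies in $A_a$ for fewer than $d$ indices $a$.*

**Proof** Let $I=V\times\Sigma$. Consider the following equations in $\xi\in\mathbb F_2^I$, for all vertices $v$, edges $e=(v,v')$ and labels $\sigma$:
$$\sum_{\tau}\xi_{v,\tau}=1,\qquad \xi_{v,\sigma}=\sum_{\tau:\,\pi_e(\tau)=\sigma}\xi_{v',\tau}.\tag{4}$$
The indicator vector of a satisfying labelling solves (4). Conversely, suppose a solution has at most $r$ ones at every vertex. By (4), each edge has a compatible pair of labels among these ones. Choosing one of the ones at each vertex at random therefore satisfies each edge with probability at least $1/r^2$. So in a no instance, every solution has more than $\log^2N$ ones at some vertex.

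*The subspaces.* Let $j=\lceil\log k\rceil$. Our points are the multilinear maps
$$Z:(\mathbb F_2^I\times\mathbb F_2)^j\to\mathbb F_2^I .$$
They form a space of dimension at most $d=N^{3j+2}$, which we embed linearly in $\mathbb F_2^d$. For $i\in I$, let $e_i$ be the unit vector of $\mathbb F_2^I\times\mathbb F_2$ at position $i$.

Let $A$ consist of the maps $Z$ for which there is a solution $\xi$ of (4) with the following property. Whenever $i_0,\dots,i_j\in I$ all belong to the same vertex,
$$Z(e_{i_1},\dots,e_{i_j})_{i_0}=\begin{cases}\xi_{i_0}&\text{if }i_0=i_1=\dots=i_j,\\0&\text{otherwise.}\end{cases}\tag{5}$$
The entries of $\xi$ are entries of $Z$, so $A$ is given by polynomially many affine equations. By (4), $0\notin A$. For $q=(q_1,\dots,q_j)\in(\mathbb F_2^I)^j$ put
$$A(q)=\{Z\in A: Z((q_1,1),\dots,(q_j,1))=0\}.$$
Let $A_1,\dots,A_M$ be the spaces $A(q)$ for $M$ independent uniform choices of $q$.

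*Yes instances.* Let $\xi$ be the indicator vector of a satisfying labelling. For $g\in\mathbb F_2^j$ define
$$Z^g((q_1,t_1),\dots,(q_j,t_j))=\Big(\prod_{l=1}^j(q_l\cdot\xi+t_lg_l)\Big)\,\xi .$$
The left side of (5) becomes $\xi_{i_0}\xi_{i_1}\cdots\xi_{i_j}$. Since $\xi$ has a single one at each vertex, $Z^g\in A$. Moreover, $Z^g\notin A(q)$ only if $g_l=1+q_l\cdot\xi$ for every $l$. For each $q$ this describes exactly one $g$. So any $k$ of the $2^j$ maps $Z^g$ satisfy part 1.

*No instances.* Fix $Z\in A$, with associated solution $\xi$. Let $J\subseteq I$ be the set of ones of $\xi$ at a vertex where $|J|>\log^2N$. Write $q_l^J$ for $q_l$ with its coordinates outside $J$ set to zero. For any linear map $\Lambda$,
$$\Pr_{q_l}[\Lambda(q_l,1)=0]\le\Pr_{q_l}[\Lambda(q_l^J,0)=0].$$
Indeed, once the coordinates outside $J$ are fixed, the event on the left is an affine system whose homogeneous part is the event on the right. Apply this inequality to each argument of $Z$ in turn, conditioning on the other arguments. We obtain
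$$\Pr_q[Z\in A(q)]\le\Pr_q[Z((q_1^J,0),\dots,(q_j^J,0))=0].$$
By (5), coordinate $i\in J$ of the vector on the right is $\prod_l(q_l)_i$. These $|J|$ products are independent, and each is 1 with probability $2^{-j}$. Since $M$ is polynomial in $N$, for large $N$ we have
$$\Pr_q[Z\in A(q)]\le(1-2^{-j})^{\log^2N}\le\frac1{4M}.$$
So $Z$ lies in $A_a$ for at least $d$ indices with probability at most $M^d(4M)^{-d}=4^{-d}$. A union bound over the at most $2^d$ points of $A$ proves part 2. ■

We can now prove our main result, which matches both exponents of Theorem 4.

**Theorem 9** *Fix $s\ge3$ and $0<\eta<1$. Unless NP = RP, monotone width two programs with $s$ sinks and $O(n^2)$ nodes are not learnable in polynomial time, with error $1/5$, by either of the following:*

1. *width two programs with at most $n^{s-\eta}$ nodes and any number of sinks;*
2. *width two programs with at most $n^{s-2-\eta}$ sinks and any number of nodes.*

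**Proof** Apply Lemma 8 with $k=s-1$ and $K=\lceil4k/\eta\rceil$. Reject if some $k-1$ of the subspaces have empty intersection. This can be checked in polynomial time, and it never happens for a yes instance.

*The system.* Encode $(\mathbb F_2^d)^M$ by an explicit binary linear code of constant rate and constant relative distance [J72], and repeat every bit $d$ times. The resulting code $C$ has dimension $Md$, length $m=\Theta(Md^2)$ and distance $\Delta=\Omega(m)$. Let $E_r(Z)$ be the encoding of the message that has $Z$ in block $r$ and zero in all other blocks.

The cells are the tuples $(a_1,\dots,a_k)\in[M]^k$, and
$$B_u=E_{a_k}\left(A_{a_1}\cap\dots\cap A_{a_{k-1}}\right).$$
This is a nonempty affine subspace of $C$ that does not contain $0$. The number of variables is $n=kM+m=\Theta(Md^2)$.

*Yes instances.* For $i\in[k]$, let $f_i$ be the list consisting of

- the items $(u_{l,a},0)$ for all $l<k$ and all $a$ with $Z_i\notin A_a$, then
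- the items $(u_{k,r},\,E_r(Z_i)\cdot x)$ for $r\in[M]$, and finally
- the item $(1,0)$.

Consider an example from cell $u$ with label $b$. If $Z_i\in A_{a_1}\cap\dots\cap A_{a_{k-1}}$, then $f_i=b$, and otherwise $f_i=0$. Each of these $k-1$ subspaces omits at most one of the $k$ points, so the first case holds for some $i$. The label is therefore $f_1\vee\dots\vee f_k$. By Lemma 1, this function has a program of size $O(n^2)$ with $k$ accepting sinks and one rejecting sink.

*No instances.* A nonzero codeword of the form $E_r(Z)$ determines both $r$ and $Z$. By Lemma 8, with probability $1-o(1)$ every codeword lies in $B_u$ for at most $d^{k-1}$ cells. Thus $\beta\le d^{k-1}/M^k$.

We have $\Delta/\dim C=\Omega(d)$, and $n$ is polynomial in $d$, so Lemma 5 applies. Using $M=\Theta(n/d^2)$, $\Delta=\Omega(n)$ and $d\le n^{1/K}$, we get
$$\frac{\beta\nu\log^3n}{\Delta}=O\!\left(\frac{\nu\,d^{3k}}{n^{k+1}}\right)=O\!\left(\frac{\nu}{n^{s-3\eta/4}}\right).$$
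Hence every program of size $\nu=O(n^{s-\eta})$ has error at least $1/4-o(1)$. By Lemma 1, every program with at most $n^{s-2-\eta}$ sinks is equivalent to a program of that size. Both parts now follow from Lemma 6. ■

**Corollary 10** *Unless NP = RP, none of the following classes is properly PAC learnable in polynomial time: $\mathcal W_2^s$ for any fixed $s\ge3$, the monotone width two programs, and the class of all width two programs.*

**Proof** The first claim follows from part 2 of Theorem 9. A proper learner for either of the other classes, run on targets of size at most $n^3$, returns programs of size at most $n^c$ for some constant $c$ and all large $n$. Apply part 1 of Theorem 9 with any $s\ge\max\{3,c+1\}$. ■

## References

- [ABFKP08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The Complexity of Properly Learning Simple Concept Classes. *JCSS*, 74(1):16–34, 2008.
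- [ABSS97] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations. *JCSS*, 54(2):317–331, 1997.
- [BBTV96] F. Bergadano, N. Bshouty, C. Tamon and S. Varricchio. On Learning Branching Programs and Small Depth Circuits. ECCC Report TR96-009, 1996.
- [BDFP86] A. Borodin, D. Dolev, F. Fich and W. Paul. Bounds for Width Two Branching Programs. *SIAM Journal on Computing*, 15(2):549–560, 1986.
- [BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's Razor. *Information Processing Letters*, 24:377–380, 1987.
- [BTW96] N. Bshouty, C. Tamon and D. Wilson. On Learning Width Two Branching Programs. In *Proceedings of COLT*, 1996.
- [DS14] I. Dinur and D. Steurer. Analytical Approach to Parallel Repetition. In *Proceedings of STOC*, 2014. Numbering as in arXiv:1305.1979.
- [EH89] A. Ehrenfeucht and D. Haussler. Learning Decision Trees from Random Examples. *Information and Computation*, 82(3):231–246, 1989.
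- [ERR95] F. Ergün, S. Ravi Kumar and R. Rubinfeld. On Learning Bounded-Width Branching Programs. In *Proceedings of COLT*, pages 361–368, 1995.
- [HS26] I. Hair and A. Sahai. Resolving the Hardness of Approximation Factor for the Euclidean Shortest Vector Problem and More. Preprint, arXiv:2612.12869, 2026.
- [J72] J. Justesen. A Class of Constructive Asymptotically Good Algebraic Codes. *IEEE Transactions on Information Theory*, 18(5):652–656, 1972.
- [K82] K. Ko. Some Observations on the Probabilistic Algorithms and NP-Hard Problems. *Information Processing Letters*, 14(1):39–43, 1982.
- [KS08] S. Khot and R. Saket. Hardness of Minimizing and Learning DNF Expressions. In *Proceedings of FOCS*, 2008.
- [KST24] C. Koch, C. Strassle and L.-Y. Tan. Fast Decision Tree Learning Solves Hard Coding-Theoretic Problems. arXiv:2409.13096, 2024.
- [L19] S. Lovett. The Analytic Rank of Tensors and Its Applications. *Discrete Analysis*, 2019. arXiv:1806.09179.
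- [PV88] L. Pitt and L. Valiant. Computational Limitations on Learning from Examples. *Journal of the ACM*, 35(4):965–984, 1988.
- [R87] R. Rivest. Learning Decision Lists. *Machine Learning*, 2:229–246, 1987.
- [R95] A. Razborov. Bounded Arithmetic and Lower Bounds in Boolean Complexity. In *Feasible Mathematics II*, Birkhäuser, 1995.
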